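# Bilevel Data Selection for One-Layer Transformers: A Sharp Rank Threshold for Worst-Case Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel data selection (`BDS`) uses a trusted validation set to weight $N$ fine-tuning samples. Xiao et al. showed that its global optimum puts all weight on useful samples. They also gave a convergence guarantee for a one-layer Transformer whose feature matrix has full column rank. In that case, however, every sample is useful. We determine how far the rank condition can be relaxed.

We use the same Transformer, with single-token responses, no positional encoding, and any fixed, efficiently computable, linearly independent token embedding. Suppose the validation features are independent. If the feature matrix at zero attention has corank below $N$, linear algebra solves `BDS`. At corank $N$ the problem is NP-hard, even if each level on its own has independent features at every parameter value. Already for $N=2$, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always reaches validation loss $1/3$ with bounded lower-level loss, although both losses can be driven to zero. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient selector guarantees inverse-polynomially more weight on useful data than the uniform weights of direct mixing. We also give explicit one-hot instances on which full-batch penalty gradient descent, started at zero, never changes its weights.

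## 1 Introduction

A student who trusts one book and is handed a second can learn either by heart. It is a different task to decide which claims of the second book are compatible with the first, because a contradiction may follow only from many trusted statements together.

Data curation for supervised fine-tuning (SFT) poses this second task. Bilevel data selection (`BDS`) learns weights on the SFT samples so that the fitted model also fits a validation set [1, 2]. The usual alternative, *direct mixing*, keeps the weights uniform and adds the validation loss to the objective.

Xiao et al. [1] support `BDS` with two results. First, when some samples conflict with the validation set, a global optimum puts weight $1$ on the set $\mathcal U$ of useful samples, whereas direct mixing puts weight $|\mathcal U|/N$. Second, penalty gradient descent reaches an approximate global optimum for a one-layer softmax Transformer, under conditions that include linear independence of all token features at some iterate.

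These results never apply to the same dataset. Independent features can be fitted with any labels, so they leave no conflict to resolve. To make the advantage of `BDS` algorithmic, one must allow the feature matrix to lose rank. The natural weakening is to ask for independence within each level and to allow dependence between the levels.

We show that this weakening is computationally intractable, and we find the exact loss of rank at which intractability begins. In the worst case, the useful-data weight that an efficient algorithm can guarantee is $|\mathcal U|/N$, the value that direct mixing already attains.

### 1.1 Related Work

**Data selection and mixing.** Ivanova and Ablin [3] show that warm-started bilevel reweighting can produce very sparse weights. Wang et al. [4] observe that curation cannot improve the attainable optimum when the training and target objectives coincide. Inane et al. [5] prove statistical lower bounds for subset selection. Our obstacle is computational: selection helps, and the data determine the useful set exactly.

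**Bilevel optimization and hardness of training.** General bilevel programming is NP-hard [6], while global convergence is known for some least-squares models [7]. Hardness of fitting small networks goes back at least to Blum and Rivest [8]. Existing lower bounds for Transformers use a growing number of heads [9], parameter recovery in linear attention [10], or a ReLU layer behind frozen attention [11]. We use one softmax head, no feed-forward layer, and an embedding that the reduction does not choose. To our knowledge, hardness was not previously known for this model when the features fall short of independence by a single dimension.

**Sign systems and selective sets.** Related problems with few excess constraints are easy. Sign patterns that force $n+1$ vectors to span $\mathbb R^n$ positively can be recognized in polynomial time [12]. Satisfiability is polynomial when every subformula has boundedly many more clauses than variables [13]. Our reduction therefore needs more than one disjunction per constraint, which it obtains from a sign-change argument in the style of Descartes' rule. The passage from decision to selection adapts pruning arguments for selective sets [14, 15]. Symmetry is a known source of lower bounds for gradient methods [16].

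### 1.2 Our contributions

All results concern the model of Section 2.

- **C1)** We encode any $N$ Boolean formulas in an instance whose $i$-th sample is useful exactly when the $i$-th formula is satisfiable. Each level has independent features at every parameter value (Theorem 1). Consequently, `BDS` is NP-hard even at constant accuracy (Theorem 2).
- **C2)** For fixed $N$, we show that two simple selectors are optimal in the worst case (Theorem 3). Uniform weights cannot be noticeably improved unless $\mathsf{NP}=\mathsf{RP}$. At corank $r\ge2$, with independent validation features, Gaussian elimination finds $N-r$ useful samples. No deterministic polynomial-time algorithm always finds one more unless $\mathsf P=\mathsf{NP}$.
- **C3)** Without complexity assumptions, we give one-hot instances on which full-batch penalty gradient descent from zero coincides with direct mixing, for all step sizes and penalties (Theorem 4).

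## 2 Preliminaries

**Notations.** We write $\sigma$ for the softmax, $\odot$ for the entrywise product and $\mathbf e_v$ for a standard basis vector. The indicator vector of a set $\mathcal T$ is $\mathbf 1_{\mathcal T}$. A linear form is identified with its coefficient vector.

**SFT with a one-layer Transformer.** For each vocabulary size $V$, fix an embedding matrix $E\in\mathbb R^{d\times V}$ with linearly independent columns. In statements about running time, $E$ is rational and computable in time $\mathrm{poly}(V)$. The one-hot embedding $E=I$ is an example.

A sample is a question $x$ and a one-token response $y$. Let $X$ have the embeddings of the tokens of $x$ as columns, and let $X_{-1}$ be its last column. As in [1], the parameter is $\theta=(W_{kq},W_{ov})$, and
$$
h_\theta(x)=X\sigma(X^\top W_{kq}X_{-1}),\qquad \mathcal L_{\rm SFT}(\theta;x,y)=-\log\sigma\big(W_{ov}h_\theta(x)\big)_y .
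$$
An instance has $N$ SFT samples with losses $\ell_1,\dots,\ell_N$, and $N'$ validation samples with average loss $\mathcal L_{\rm val}$. Algorithms receive the questions token by token and output rational numbers.

Let $H_{\rm val}(\theta)$ and $H_{\rm sft}(\theta)$ have the features $h_\theta(x)$ of the two datasets as columns. The **corank** is
$$
r(\theta)=N+N'-\operatorname{rank}\,[H_{\rm val}(\theta),\,H_{\rm sft}(\theta)].
$$
The convergence result [1, Theorem 2] requires $V\ge N+N'$ and $r(\theta)=0$ at a burn-in iterate, among other conditions.

**Bilevel data selection.** The `BDS` problem is
$$
\min_{\omega,\theta}\ \mathcal L_{\rm val}(\theta)\quad\text{s.t.}\quad \theta\in\arg\min_{\theta'}\frac1N\sum_i\sigma_i(\omega)\ell_i(\theta').
$$
Direct mixing minimizes $(1-\rho)\mathcal L_{\rm val}+\frac\rho N\sum_i\ell_i$. Penalty gradient descent uses $\mathcal L_\gamma=\mathcal L_{\rm val}+\frac\gamma N\sum_i\sigma_i(\omega)\ell_i$ and iterates
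$$
\theta^{k+1}=\theta^k-\beta_k\nabla_\theta\mathcal L_{\gamma_k}(\omega^k,\theta^k),\qquad
\omega^{k+1}=\omega^k-\alpha_k\nabla_\omega\mathcal L_{\gamma_k}(\omega^k,\theta^{k+1}).\tag{1}
$$

In [1], zero loss is attained at infinite parameters. We read this as a limit and call a set of samples **separable** if its total loss has infimum zero. Equivalently, some $\theta$ gives every response in the set a strictly largest logit.

An SFT sample is **useful** if it is separable together with the validation set, and **harmful** otherwise. The set of useful indices is $\mathcal U$. Several samples are **jointly useful** if their union with the validation set is separable.

## 3 Offline `BDS` and the limits of efficient algorithms

We first identify the tractable cases and then prove matching lower bounds. The following are the assumptions of [1], including the separability of the validation set that its convergence theorem uses.

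**Assumption 1 (Separable data).** The SFT set and the validation set are each separable.

**Assumption 2.** $\mathcal U\neq\emptyset$, and the union of the two sets is not separable.

Call $\theta$ an **$(\epsilon,R)$-solution** if $\mathcal L_{\rm val}(\theta)\le\epsilon$ and $\min_i\ell_i(\theta)\le R$. Under the assumptions, such solutions exist for all $\epsilon,R>0$. The quantity $\min_i\ell_i$ is the smallest weighted SFT loss over all weights. It is also the merit function of the multi-objective formulation `BMO` [1, Appendix C]. Thus this notion covers approximate solutions of both formulations.

**Proposition 1 (Tractable cases).**

(a) If $H_{\rm val}(\theta)$ has full column rank, then some $N-r(\theta)$ samples are jointly useful. If this holds at $\theta=0$, they can be found in polynomial time.

(b) If all questions end in the same token, $\mathcal U$ can be computed in polynomial time.

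(c) If responses take two values and the questions use $T$ distinct tokens, $\mathcal U$ can be computed in time $3^T\cdot\mathrm{poly}$, and deciding whether $i\in\mathcal U$ is in $\mathsf{NP}$.

Whenever the algorithm in (a) or (b) finds a useful sample, it also gives an $(\epsilon,\epsilon)$-solution in time polynomial in the input size and $\log(1/\epsilon)$.

The proof is in Appendix B.1. By (a), corank zero at even one parameter value contradicts Assumption 2. With independent validation features the corank is at most $N$, and (a) solves `BDS` whenever $r(0)<N$. Only corank $N$ remains. We show that it is hard even within the following class.

**Definition 1.** An instance is **regular** if:

- $V\ge N+N'$, and both $H_{\rm val}(\theta)$ and $H_{\rm sft}(\theta)$ have full column rank for *every* $\theta$;
- all useful samples are jointly useful;
- responses take two values, and every question ends in one of two tokens.

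A regular instance satisfies Assumption 1. It satisfies Assumption 2 exactly when $0<|\mathcal U|<N$.

**Theorem 1 (Usefulness encodes satisfiability).** Let $\varphi_1,\dots,\varphi_N$ be nonempty 3-CNF formulas on disjoint variables, with $n$ variables and $m$ clauses in total. Let $R\ge1$ be an integer. In time $\mathrm{poly}(n+m+R)$ one can construct $N$ SFT samples and $N'=8(n+m)+4$ validation samples, whose questions use $N'$ distinct tokens. For every $V\ge N+N'$ and every linearly independent embedding, the instance is regular and has the following properties.

1. $r(\theta)=N$ for every $\theta$.
2. $\mathcal U=\{i:\varphi_i\text{ is satisfiable}\}$.
3. If $\mathcal L_{\rm val}(\theta)\le1/3$, then $\ell_i(\theta)>R$ for every $i\notin\mathcal U$.
4. For $E=I$ and $\epsilon\in(0,1)$, some $\theta$ of norm at most $\mathrm{poly}(n+m+R)\log(V/\epsilon)$ has loss at most $\epsilon$ on every validation sample and every useful sample.

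The construction is in Section 4 and the proof is in Appendix B.3. With $N=1$, deciding whether a sample is useful is NP-hard at corank one. Item 4 shows that the difficulty does not come from exponentially small margins.

**Theorem 2 (Constant accuracy is hard).** Fix any $R\ge1$, and consider regular instances with $N=2$ and corank $2$ that satisfy Assumption 2. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds a $(1/3,R)$-solution on all of them. A randomized polynomial-time algorithm with success probability $2/3$ would imply $\mathsf{NP}=\mathsf{RP}$. Under the Exponential Time Hypothesis (ETH), deterministic time $2^{o(T)}\cdot\mathrm{poly}$ does not suffice, where $T$ is the number of distinct question tokens.

The proof is in Appendix B.4. For $N=2$, the bound $\mathcal L_\gamma\le1/3$ gives a $(1/3,\,2/(3\gamma))$-solution. Reaching penalty value $1/3$ is therefore hard for any penalty bounded away from zero, although $\inf\mathcal L_\gamma=0$. By Proposition 1, the corank, the number of last tokens and the order of the exponent in Theorem 2 are all optimal.

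One might still hope to improve the weights without finding a good model. The next theorem rules this out in the worst case.

**Theorem 3 (Optimal useful-data coverage).**

(a) Fix $1\le N_{\mathcal U}<N$ and $C>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm outputs a probability vector $\lambda$ with
$$
\mathbb E\sum_{i\in\mathcal U}\lambda_i\ \ge\ \frac{|\mathcal U|}{N}+(N')^{-C}
$$
on all regular instances with $N$ SFT samples, $|\mathcal U|=N_{\mathcal U}$ and $N'$ sufficiently large.

(b) Fix $2\le r\le N$. Unless $\mathsf P=\mathsf{NP}$, no deterministic polynomial-time algorithm lists $N-r+1$ useful samples on all regular instances that have $N$ SFT samples, corank $r$ at every $\theta$, and exactly one harmful sample.

The proof is in Appendix B.5. Direct mixing matches part (a), and Proposition 1(a) matches part (b). In particular, no fixed fraction of the coverage advantage in [1, Proposition 1] can be guaranteed efficiently unless $\mathsf{NP}=\mathsf{RP}$.

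For the iteration (1), the construction also gives an unconditional example.

**Theorem 4 (Penalty descent reduces to direct mixing).** Let $E=I$. For every $N$ and every $\mathcal U\subseteq[N]$, there is a regular instance with useful set $\mathcal U$ and $N'=O(N)$ on which the following holds. For all sequences $\alpha_k,\beta_k,\gamma_k>0$, the iteration (1) started at $(\omega^0,\theta^0)=(0,0)$ has $\omega^k=0$ for all $k$. Moreover, the sequence $\theta^k$ does not depend on $\mathcal U$.

The proof is in Appendix B.6. Every model update is then a gradient step for direct mixing with $\rho_k/(1-\rho_k)=\gamma_k/N$.

## 4 Encoding satisfiability in a validation set

Attention rescales the value of each token by a positive factor that depends on the last token of the question. With two last tokens, the model therefore chooses two vectors $\xi,\zeta$ that have the same signs and are otherwise unrelated (Appendix A). Each sample imposes a linear inequality on one of them.

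### 4.1 A square sign system

Independent validation features allow at most one inequality per token. We encode the formulas within this budget.

Create four tokens $j1,\dots,j4$ for each variable $z_j$, and three tokens $c1,c2,c3$ for each clause $c=(l_1\vee l_2\vee l_3)$. Literals may repeat. These $4n+3m$ tokens form the **core**. Add a scale token $t_1$, write $s=\xi_{t_1}$, and put $M=6m+1$. Define literal **prices** $p$ and clause forms $Y$ by
$$
p_{z_j}=2\xi_{j2}-\xi_{j1},\qquad p_{\neg z_j}=\xi_{j2}-\xi_{j1}-\xi_{j3},\qquad Y_{ck}=\xi_{ck}+p_{l_k}.
$$
The two families of linear forms are as follows.

| | $\mathcal F_1$, evaluated at $\xi$ | $\mathcal F_2$, evaluated at $\zeta$ |
|---|---|---|
| Variable $j$ | $\xi_{j2}-\xi_{j3}-Ms$ | $\sum_{k=1}^4k\,\zeta_{jk}$ |
| | $(\xi_{j2}-\xi_{j1})-(\xi_{j4}-\xi_{j3})$ | $-\sum_{k=1}^4\zeta_{jk}$ |
| Clause $c$ | $Y_{c1}-Y_{c2}$ | $\sum_{k=1}^3\zeta_{ck}$ |
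| | $Y_{c1}-Y_{c3}$ | |

There are exactly $4n+3m$ forms. Formula $\varphi_i$ also has a target form
$$
g_i(\xi)=Ms-\sum_{c\in\varphi_i}Y_{c1}.
$$
Call $\xi,\zeta$ **sign-matched** if they have the same sign in $\{-,0,+\}$ on each core token.

**Lemma 5 (The sign system).**

(a) Suppose a sign-matched pair has $s>0$ and makes all forms in $\mathcal F_1\cup\mathcal F_2$ positive. If $g_i(\xi)>0$, then $\varphi_i$ is satisfiable.

(b) Some sign-matched pair has $s=1$, makes all these forms equal to $1$, and has $g_i(\xi)\ge1$ for every satisfiable $\varphi_i$. Its nonzero entries have absolute values in $[1/3,M+3]$.

(c) If a sign-matched pair has $s=0$ and makes all these forms zero, then it vanishes on the core.

The proof is in Appendix B.2.

**Interpretation.** The variable forms make one of the two literals expensive. Each clause must pay for one of its literals, and the budget in $g_i$ covers only cheap ones. Part (c) will give independence of the validation features for every choice of attention.

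### 4.2 From linear forms to questions

Token counts must be nonnegative, and a small *average* loss must enforce *every* inequality. We obtain both by perturbing a common count vector with offsets that sum to zero. Set
$$
P=2n+2m+1,\qquad \Lambda=100(P+R),\qquad K=10P\Lambda(M+1).
$$
For each group $\nu\in\{1,2\}$, let $\mathcal T_\nu$ consist of the core, a last token $q_\nu$, a scale token $t_\nu$, and $2(P-1)-|\mathcal F_\nu|$ filler tokens. The groups share only the core, so there are $4P$ tokens in all.

Each group has a positive list and a negative list of $P$ **offsets**, formed as follows.

1. The positive list begins with $\Lambda(f-\mathbf e_{t_\nu})$ for $f\in\mathcal F_\nu$.
2. Both lists are extended to length $P-1$ by vectors $\mathbf e_w$, using each filler $w$ of the group once.
3. The last offset of each list is minus the sum of the others in that list.

Name two response tokens $+1$ and $-1$. An offset $o$ in the list of sign $y$ in group $\nu$ gives a validation sample with response $y$, last token $q_\nu$, and token counts
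$$
\mathbf n=K\mathbf 1_{\mathcal T_\nu}+y(\mathbf e_{t_\nu}+o).\tag{2}
$$
Thus $N'=4P$. SFT sample $i$ is given by (2) with $\nu=1$, $y=+1$ and $o=\Lambda(g_i-\mathbf e_{t_1})$.

The coefficients of all $f$ and $g_i$ are at most $M$ in absolute value. Hence every count on $\mathcal T_\nu$ is an integer in $[0.9K,1.1K]$, and the questions have polynomial length.

**Equal lengths.** The question lengths take only $O(N)$ distinct values. Concatenating copies of a question does not change its feature. For fixed $N$, all questions can therefore be given the same polynomial length.

## 5 Conclusions and limitations

With independent validation features, `BDS` for the one-layer Transformer is easy when $r(0)<N$ and NP-hard at corank $N\ge2$. Unless $\mathsf P=\mathsf{NP}$, a polynomial-time guarantee in the presence of harmful data needs more than separability, a large vocabulary and full rank of each level.

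**Limitations.** The results are worst-case, and the hard questions are long and repetitive. They do not contradict the experiments of [1]. We do not treat positional encodings, deeper models or the regeneration of responses, and the constant $1/3$ is not optimized. Theorem 4 relies on symmetric initialization and full gradients, whereas Theorems 2 and 3(a) also cover randomized methods.

Our instances have $N<N'$. Duplicating the SFT samples gives $N\gg N'$ and preserves the useful fraction and the hardness in Theorems 2 and 3(a), but $H_{\rm sft}$ then loses full rank.

---

# Supplementary Material

## A The Transformer in token coordinates

Since $E$ has a left inverse, $E^\top W_{kq}E$ and $W:=W_{ov}E$ range independently over all $V\times V$ matrices. Put $a^q_v=\exp\big((E^\top W_{kq}E)_{vq}\big)$. The vectors $a^q$ are then arbitrary positive vectors. A question with counts $\mathbf n$ and last token $q$ has feature
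$$
h_\theta=E\,\frac{a^q\odot\mathbf n}{\langle a^q,\mathbf n\rangle}.\tag{3}
$$

Suppose the responses are the two tokens named $\pm1$. Let $u$ be the row of $W$ for $+1$ minus the row for $-1$, and put $\xi^q=a^q\odot u$. The attainable families $(\xi^q)_q$ are exactly those with a common sign pattern. The margin of a sample with response $y$ is
$$
\mu=\frac{y\langle\mathbf n,\xi^q\rangle}{\langle\mathbf n,a^q\rangle}.\tag{4}
$$
Dropping the other tokens from the output softmax gives
$$
\mathcal L_{\rm SFT}\ge\log(1+e^{-\mu})\ge-\mu.\tag{5}
$$
Conversely, take the two rows of $W$ to be $\pm u/2$ and all other rows to be zero. For $\mu\ge0$,
$$
\mathcal L_{\rm SFT}=\log\big(1+e^{-\mu}+(V-2)e^{-\mu/2}\big)\le Ve^{-\mu/2}.\tag{6}
$$
Since $u$ can be scaled, a set of samples is separable if and only if all its margins can be made positive.

## B Proofs of the main theorems

### B.1 Proof of Proposition 1

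(a) Extend the columns of $H_{\rm val}(\theta)$ to a basis of the span of all features. This adds $N-r(\theta)$ SFT columns. Let $B$ be the resulting matrix, and let $G$ have the corresponding one-hot responses as columns. Keep $W_{kq}$ and set
$$
W_{ov}=\lceil\log(V/\epsilon)\rceil\,G(B^\top B)^{-1}B^\top .
$$
Each chosen sample then has loss at most $\epsilon$. At $\theta=0$ the features are rational, so Gaussian elimination performs all steps in polynomial time.

(b) Let $q$ be the common last token. Replace $W$ by $W\operatorname{diag}(a^q)$ and $a^q$ by the all-ones vector. By (3), this multiplies the logits of each sample by a positive number. Separability can therefore be tested at $W_{kq}=0$, where it is a homogeneous system of strict linear inequalities in $W_{ov}$. Solve one linear program for each $i$, and scale a solution to reach loss $\epsilon$.

(c) Fix one of the $3^T$ sign patterns of $u$ on the question tokens. By (4), positivity of the margins is then a linear feasibility problem in $(\xi^q)_q$. Enumerating the patterns gives the algorithm, and a feasible pattern is an $\mathsf{NP}$ certificate. ∎

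### B.2 Proof of Lemma 5

**(a)** Fix a variable $j$ and drop it from the subscripts. Since $\sum_k\zeta_k<0$, there is a first index $k_0$ with $\zeta_{k_0}<0$. We have
$$
\sum_k(k-k_0)\zeta_k=\sum_kk\zeta_k-k_0\sum_k\zeta_k>0.
$$
The terms with $k\le k_0$ are nonpositive, so $\zeta_{k_1}>0$ for some $k_1>k_0$. Hence $\xi_{k_0}<0<\xi_{k_1}$.

We also know that $\xi_2-\xi_3>Ms>0$. It follows that
$$
\text{(A)}\quad\xi_1<0<\xi_2\qquad\text{or}\qquad\text{(B)}\quad\xi_3<0<\xi_4 .
$$
Indeed, the pairs $(k_0,k_1)=(1,2),(1,3)$ give (A), the pairs $(2,4),(3,4)$ give (B), and $(2,3)$ is impossible. The pair $(1,4)$ gives (A) if $\xi_2>0$ and (B) otherwise.

Put $\delta=\xi_2-\xi_1$, so that $p_z=\xi_2+\delta$ and $p_{\neg z}=\delta-\xi_3$.

- In case (A), $\delta>\xi_2>0$. Thus $p_z>0$ and $p_{\neg z}>\xi_2-\xi_3>Ms$.
- In case (B), the second variable form gives $\delta>\xi_4-\xi_3>-\xi_3>0$. Thus $p_{\neg z}>0$ and $p_z>\xi_2-\xi_3>Ms$.

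Set $z$ to true if (A) holds, and to false otherwise. Every literal now has positive price, and every false literal has price above $Ms$.

For each clause $c$, some $\zeta_{ck}$ is positive, and hence so is $\xi_{ck}$. Therefore $Y_{c1}\ge Y_{ck}>p_{l_k}$. So $Y_{c1}>0$ for every clause, and $Y_{c1}>Ms$ for every violated clause. If $g_i>0$, no clause of $\varphi_i$ is violated.

**(b)** Choose an assignment that satisfies every satisfiable $\varphi_i$. Set $s=1$ and use the following values, noting that $M\ge7$.

| $z_j$ | $(\xi_{j1},\dots,\xi_{j4})$ | $(\zeta_{j1},\dots,\zeta_{j4})$ | $p_{z_j}$ | $p_{\neg z_j}$ |
|---|---|---|---|---|
| true | $(-1,\,1,\,-M,\,1-M)$ | $(-6,\,7,\,-1,\,-1)$ | $3$ | $M+2$ |
| false | $(M-3,\,M,\,-1,\,1)$ | $(1,\,1,\,-10,\,7)$ | $M+3$ | $4$ |

The signs match, and all four variable forms equal $1$.

For a clause $c$, let $k^*$ minimize $p_{l_k}$ and put $Y=p_{l_{k^*}}+2$. Set
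$$
\xi_{c1}=Y-p_{l_1},\qquad \xi_{ck}=Y-1-p_{l_k}\quad(k=2,3).
$$
Then $Y_{c1}=Y$, $Y_{c2}=Y_{c3}=Y-1$, and $\xi_{ck^*}\ge1$. For $k\ne k^*$, let $\zeta_{ck}=\operatorname{sign}(\xi_{ck})/3$. Choose $\zeta_{ck^*}\in[1/3,5/3]$ so that the three entries sum to $1$. The signs match, and all three clause forms equal $1$.

A satisfied clause has $Y\le6$. Hence $g_i\ge M-6m=1$ for every satisfiable $\varphi_i$. The bounds on the entries follow from the displayed values.

**(c)** For each variable, the equations give $\xi_2=\xi_3$ and $\xi_2-\xi_1=\xi_4-\xi_3$. Thus $(\xi_1,\dots,\xi_4)$ is monotone. Since $\zeta$ has the same signs, there is $\kappa\in\{\frac12,\frac32,\dots,\frac92\}$ such that the four numbers $(k-\kappa)\zeta_k$ are all nonnegative or all nonpositive. Their sum is zero, so every $\zeta_k$ and every $\xi_k$ is zero.

All prices now vanish, so $\xi_{c1}=\xi_{c2}=\xi_{c3}$ for each clause. The three entries $\zeta_{ck}$ have a common sign and sum to zero. They vanish, and so do the $\xi_{ck}$. ∎

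### B.3 Proof of Theorem 1

Use the instance of Section 4.2. Write $\xi^{(\nu)}=a^{q_\nu}\odot u$, so that $\xi=\xi^{(1)}$ and $\zeta=\xi^{(2)}$ are sign-matched. Define
$$
s_\nu=\xi^{(\nu)}_{t_\nu},\qquad b_\nu=K\sum_{v\in\mathcal T_\nu}\xi^{(\nu)}_v,\qquad Z_\nu=K\sum_{v\in\mathcal T_\nu}a^{q_\nu}_v .
$$
By (2) and (4), a sample in group $\nu$ with response $y$ and offset $o$ has margin $\mu=A/Z$, where
$$
A=yb_\nu+s_\nu+o(\xi^{(\nu)}),\qquad 0.9Z_\nu\le Z\le1.1Z_\nu.\tag{7}
$$
The offsets of a list sum to zero. The average of $A$ is therefore $s_\nu+yb_\nu$ over the list of sign $y$, and $s_\nu$ over both lists of the group.

**Step 1: ranks.** Fix any $W_{kq}$. Let $u$, supported on the $N'$ question tokens, be orthogonal to $a^q\odot\mathbf n$ for every validation sample. Then $A=0$ for all these samples.

Averaging over the lists gives $s_\nu=b_\nu=0$, so every offset vanishes at $\xi^{(\nu)}$. Hence $u$ is zero on the fillers and scale tokens, and all forms in $\mathcal F_1\cup\mathcal F_2$ vanish. By Lemma 5(c), $u$ is zero on the core. Finally, $b_\nu=0$ gives $u_{q_\nu}=0$. Thus $u=0$.

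By (3), the $N'$ validation features form a basis of the span of the $N'$ token embeddings. This span contains all SFT features. So $H_{\rm val}(\theta)$ has full column rank and $r(\theta)=N$, which proves item 1.

The SFT samples share their last token, so their features are independent if their count vectors $\mathbf n_i$ are. Suppose $\sum_i\tau_i\mathbf n_i=0$. The coordinate $q_1$ gives $\sum_i\tau_i=0$, and then $\sum_i\tau_ig_i=0$. For a clause $c$ of $\varphi_i$, the token $c1$ occurs in $g_i$ and in no other target. Hence every $\tau_i$ is zero.

**Step 2: a small validation loss fixes the scale.** Suppose $\mathcal L_{\rm val}(\theta)\le1/3$. For $\alpha\in[0,1]$, let $\mathrm{Ent}(\alpha)$ be the binary entropy in nats. The variational formula for log-sum-exp and the bound $\mathrm{KL}\le\chi^2$ give
$$
\log(1+e^{-\mu})\ \ge\ \mathrm{Ent}(\alpha)-\alpha\mu\ \ge\ \log2-(2\alpha-1)^2-\alpha\mu .
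$$
For a validation sample in group $\nu$, take $\alpha=Z/(2Z_\nu)\in[0.45,0.55]$. By (5), its loss is at least $\log2-0.01-A/(2Z_\nu)$.

Each group contains half of the validation set, so its average loss is at most $2/3$. Averaging over the group yields
$$
\frac{s_\nu}{Z_\nu}\ \ge\ 2\Big(\log2-0.01-\frac23\Big)\ >\ \frac1{32}.
$$
In particular $s_\nu>0$. By (5) and (7), any sample of group $\nu$ with loss at most $B$ satisfies
$$
A\ge-1.1BZ_\nu\ge-36Bs_\nu.\tag{8}
$$

**Step 3: every inequality holds.** Each validation loss is at most $N'/3=4P/3$, so $A\ge-48Ps_\nu$ for each validation sample. Averaging over the negative list gives $s_\nu-b_\nu\ge-48Ps_\nu$. Therefore $s_\nu+b_\nu\le50Ps_\nu$.

Consider a sample with response $+1$, offset $\Lambda(f-\mathbf e_{t_\nu})$ and loss at most $B$. By (7) and (8),
$$
\Lambda\big(f(\xi^{(\nu)})-s_\nu\big)=A-(s_\nu+b_\nu)\ge-(36B+50P)s_\nu .
$$
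For both $B=4P/3$ and $B=R$ we have $36B+50P<\Lambda$, and hence $f(\xi^{(\nu)})>0$.

The first choice shows that all forms in $\mathcal F_1\cup\mathcal F_2$ are positive. The second shows that $\ell_i(\theta)\le R$ implies $g_i(\xi)>0$. By Lemma 5(a), $\varphi_i$ is then satisfiable. So every unsatisfiable $\varphi_i$ has $\ell_i(\theta)>R$, and its sample is harmful.

**Step 4: satisfiable formulas are jointly useful.** Take $\xi,\zeta$ from Lemma 5(b). Extend them to $\mathcal T_1$ and $\mathcal T_2$, respectively, with $s_1=s_2=1$ and zero on the fillers. Choose the value at $q_\nu$ so that $b_\nu=0$.

To realize these vectors, put $u=\xi$ on $\mathcal T_1$, $u=\zeta$ on $\mathcal T_2\setminus\mathcal T_1$, and $u=0$ elsewhere. Put $a^{q_2}_v=\zeta_v/\xi_v$ for core tokens with $\xi_v\neq0$, and set all other attention factors to $1$.

All validation offsets vanish, so $A=1$ on the validation set. For satisfiable $\varphi_i$, SFT sample $i$ has $A=1+\Lambda(g_i-1)\ge1$. The attention factors lie between $1/(3M+9)$ and $3M+9$. Hence all denominators and $\|u\|$ are at most some $Q=\mathrm{poly}(n+m+R)$.

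Multiply $u$ by $2Q\log(V/\epsilon)$. By (6), all these losses become at most $\epsilon$, and for $E=I$ the parameter has the stated norm. Together with Steps 1 and 3, this proves items 2–4 and regularity. ∎

### B.4 Proof of Theorem 2

We may assume that $R$ is an integer. Suppose the algorithm exists. We use it to find a satisfying assignment of any satisfiable 3-CNF formula $\psi$.

Choose an unassigned variable $z$. Apply Theorem 1, with loss bound $R+1$ and $V=N'+2$, to disjoint copies of $\psi\wedge z$ and $\psi\wedge\neg z$. Run the algorithm up to its time bound. If it returns $\theta$, approximate $\ell_1(\theta)$ and $\ell_2(\theta)$ to within $1/3$, and keep the formula with the smaller value. Otherwise keep either formula.

This approximation takes time polynomial in the bit length of $\theta$ and the instance. After subtracting the largest score, a softmax can be computed to any polynomial number of bits of absolute accuracy. This gives the logits to a small additive error, and the loss is $2$-Lipschitz in their maximum norm.

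If both formulas are satisfiable, either choice is correct. If only one is, the instance satisfies Assumption 2, so $\theta$ is a $(1/3,R)$-solution. The harmful sample then has loss above $R+1$, and so the useful sample has loss at most $R$. We keep the satisfiable formula.

Repeating for every variable gives a satisfying assignment. Running this procedure on an arbitrary formula and checking the result decides 3-SAT, so $\mathsf P=\mathsf{NP}$. For a randomized algorithm, take a majority over polynomially many runs at each step. The final check makes the error one-sided, so $\mathsf{NP}=\mathsf{RP}$.

If $\psi$ has $n_0$ variables and $m_0$ clauses, every instance used has $T=O(n_0+m_0)$. ETH and the sparsification lemma imply that 3-SAT cannot be decided in time $2^{o(n_0+m_0)}$ [17]. This gives the last claim. ∎

### B.5 Proof of Theorem 3

Both parts use one search procedure. Let $\psi$ have $n_0$ variables, and identify assignments with integers in $[0,2^{n_0})$. Maintain a candidate set $\mathcal A$, initially all assignments.

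In each round, split $\mathcal A$ into $J$ consecutive parts $\mathcal A_1,\dots,\mathcal A_J$ whose sizes differ by at most one, and discard one part. While $|\mathcal A|\ge J$, this removes at least a fraction $1/(2J)$ of the candidates. After $O(Jn_0)$ rounds fewer than $J$ remain, and we test them directly.

The set $\mathcal A$ is always a union of $O(Jn_0)$ intervals. For any union of parts, we can therefore write a polynomial-size 3-CNF formula that is satisfiable exactly when the union contains a solution of $\psi$. It remains to choose the discarded part so that a solution survives.

**(a)** By Valiant and Vazirani [18], $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every CNF formula that has exactly one. So let $\psi$ have exactly one solution, and take $J=N$.

Let $\varphi_i$ express that the window $\mathcal A_i\cup\dots\cup\mathcal A_{i+N_{\mathcal U}-1}$ contains the solution, with indices modulo $N$. Exactly $N_{\mathcal U}$ of these formulas are satisfiable. Apply Theorem 1, repeating clauses if necessary to make $N'$ large enough.

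Run the selector polynomially many times and let $\bar\lambda$ be its average output. Give each part the score $\sum\bar\lambda_i$, summed over the windows $i$ that contain it. The scores average exactly $N_{\mathcal U}/N$, so the smallest is at most $N_{\mathcal U}/N$.

The part containing the solution has score $\sum_{i\in\mathcal U}\bar\lambda_i$. Its expectation is at least $N_{\mathcal U}/N+(N')^{-C}$. By Hoeffding's inequality, it exceeds $N_{\mathcal U}/N$ except with exponentially small probability. Discard a part of smallest score. By a union bound, the solution survives all rounds with probability at least $1/2$.

**(b)** Let $\psi$ be any satisfiable formula and take $J=r$. Let $\varphi_i$ express that $\mathcal A\setminus\mathcal A_i$ contains a solution. Since $\mathcal A$ contains a solution, at most one $\varphi_i$ is unsatisfiable.

Apply Theorem 1 to these $r$ formulas with $V=N+N'$. Add $N-r$ SFT samples with question $(w,q_1)$ and response $+1$, using a new token $w$ for each. In (3), each added feature has a nonzero coordinate on which all other features vanish. So $H_{\rm sft}$ keeps full column rank and the corank remains $r$. Taking $u_w$ large fits each added sample without changing any other margin. The enlarged instance is therefore regular.

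Run the algorithm up to its time bound. If its output contains an index $i\le r$, discard $\mathcal A_i$. Otherwise discard any part.

If one $\varphi_i$ is unsatisfiable, the algorithm lists $N-r+1$ useful samples. The list contains an index at most $r$, and discarding the corresponding part leaves a solution. If all $\varphi_i$ are satisfiable, discarding any part leaves a solution. The procedure therefore finds a satisfying assignment, and $\mathsf P=\mathsf{NP}$. ∎

### B.6 Proof of Theorem 4

Let $\pi_i$ be the swap of $\{1,2\}$ if $i\in\mathcal U$, and the identity otherwise. Let $\varphi_i$ have variables $z_{i1},z_{i2}$ and the four clauses
$$
(z_{ij}\vee z_{ij}\vee z_{i\pi_i(j)}),\qquad(\neg z_{ij}\vee\neg z_{ij}\vee\neg z_{i\pi_i(j)}),\qquad j=1,2.
$$
This formula is satisfiable exactly when $i\in\mathcal U$. Apply Theorem 1 with $R=1$. The tokens and the constants $M,P,\Lambda,K$ do not depend on $\mathcal U$.

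Call two core tokens **twins** if they differ only in the index $j$. Exchanging all twins of one formula permutes the count vectors of the validation samples, preserving responses and last tokens. It fixes the count vector of every SFT sample.

A token permutation $\Pi$ acts orthogonally on the parameters by
$$
(W_{kq},W_{ov})\mapsto(\Pi^\top W_{kq}\Pi,\ W_{ov}\Pi).
$$
Let $\Theta$ be the subspace fixed by all twin exchanges. The functions $\mathcal L_{\rm val},\ell_1,\dots,\ell_N$ are invariant under these exchanges. Their gradients at points of $\Theta$ therefore lie in $\Theta$, and are determined by their restrictions to $\Theta$.

For $\theta\in\Theta$, twins have equal columns in $W_{ov}$ and equal attention scores from $q_1$ and from $q_2$. Each loss thus depends on the counts of two twins only through their sum. Changing $\pi_i$ replaces variables by their twins and leaves these sums unchanged. So the losses and their gradients on $\Theta$ do not depend on $\mathcal U$. Since $0\in\Theta$, the iterates of (1) stay in $\Theta$ and are the same for every $\mathcal U$.

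It remains to compute the weights for $\mathcal U=\emptyset$. All formulas are then copies of one another. Permuting them preserves $\mathcal L_{\rm val}$ and permutes the $\ell_i$.

Suppose $\omega^k=0$ and $\theta^k$ is fixed by these permutations, as is true for $k=0$. The function $\mathcal L_{\gamma_k}(0,\cdot)$ is invariant, so $\theta^{k+1}$ is also fixed. Hence all $\ell_i(\theta^{k+1})$ are equal. Since $\sum_i\nabla\sigma_i(\omega)=0$, the selector gradient vanishes and $\omega^{k+1}=0$. ∎
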